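# The Power–Throughput Limit of Polynomial-Complexity Network Selection in Integrated Cellular and Wi-Fi Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-timescale Lyapunov scheduling brings the power consumption of an integrated cellular and Wi-Fi network within $O(1/V)$ of the minimum with $O(V)$ delay, but it selects networks by exhaustive search. We determine how much of this performance survives, in the worst case, when the computation per frame is polynomial. Let $P^*(\boldsymbol\mu)$ be the minimum power for traffic $\boldsymbol\mu$, and let $0<a\le1$.

We first show that, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, there are systems in which a polynomial-complexity policy carries at most a fraction $1-e^{-a}+\epsilon$ of $\boldsymbol\mu$ with power $aP^*(\boldsymbol\mu)$, and at most $1-1/e+\epsilon$ with any power. This holds in steady state, for any delay, prediction window, and offline training. These systems have identical, non-interfering Wi-Fi networks. Their coverage is not constrained by geometry, and the user locations are i.i.d. over frames but may be correlated across users.

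We then give a matching algorithm that uses only the current frame. Provided that a higher Wi-Fi load never raises the per-user rate or lowers the power, it carries $(1-e^{-a})\boldsymbol\mu$, for any interior $\boldsymbol\mu$, with power at most $aP^*(\boldsymbol\mu)+O(1/V)$ and delay $O(V)$. It runs in polynomial time under per-subchannel power limits. Under a pooled power budget it does so, with an arbitrarily small further loss, when the frame size and the number of subchannels are fixed.

## I. Introduction

Moving traffic from a macrocell to nearby Wi-Fi networks can save much of an operator's energy. To obtain this saving, the operator must repeatedly decide which network serves each user, and how the macrocell divides its subchannels and power among the users who remain on it.

Yu, Cheung, Huang, and Huang [1] modeled these decisions on two timescales. Their ENSRA algorithm achieves an $[O(1/V),O(V)]$ power-delay tradeoff, and their predictive algorithms also exploit a window of future frames. These algorithms rely on a combinatorial network selection step, which is solved in [1] by exhaustive search. A footnote there suggests that low-complexity heuristics could replace the search. In this paper, we ask how good any such replacement can be.

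The question poses three challenges. First, NP-hardness of one frame says little about long-run averages. In a static network, a cheap randomized search reaches full throughput if long delays are tolerated [4], and a predictive scheduler can also plan ahead. Second, the Wi-Fi model has neither interference nor user-specific link rates, which are the usual sources of hardness. Third, a user who joins Wi-Fi gives up every subchannel for a whole frame. An approximation algorithm must therefore resolve contention among Wi-Fi networks while preserving the macrocell's multiuser diversity.

In the first part of the paper, we prove limits that neither delay nor prediction can overcome. Mobility can present a new hard selection problem in every frame, and one concave throughput function, shared by all networks, suffices to encode it.

In the second part, we design an algorithm that meets the worst-case limit. It rounds a linear program with an additional inequality that links the Wi-Fi groups to the macrocell. Table I summarizes the results.

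**Table I. Worst-case guarantees under the assumptions of the cited theorems ($0<a\le 1$)**

| Result | Network selection | Information | Traffic carried | Power |
|---|---|---|---|---|
| ENSRA [1] | Exhaustive search | Current frame | $\boldsymbol\mu$ | $P^*(\boldsymbol\mu)+O(1/V)$ |
| Theorem 1 | Polynomial | Any window | At most $(1-e^{-a}+\epsilon)\boldsymbol\mu$ | $aP^*(\boldsymbol\mu)$ |
| Theorem 3 | Polynomial | Current frame | $(1-e^{-a})\boldsymbol\mu$ | $aP^*(\boldsymbol\mu)+O(1/V)$ |

We make three contributions. The first two assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ and concern worst-case coverage and location distributions.

- *Steady-state limit:* Polynomial-complexity policies cannot beat the curve $1-e^{-\min\{a,1\}}$, even with unbounded delay and perfect prediction (Theorem 1).
- *Limit for standard Wi-Fi models:* Suppose that two users obtain more total throughput than one, but less than twice as much, as in Bianchi's model [3] with typical parameters. Then such policies can lose a constant fraction of the capacity, and they cannot guarantee any constant multiple of the minimum power (Theorem 2).
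- *Matching algorithm:* For monotone Wi-Fi models, we attain the whole curve with $O(V)$ delay. For a pooled power budget, the running time is polynomial when the frame size and the number of subchannels are fixed (Theorem 3).

Earlier lower bounds are of a different kind. Berry and Gallager [5] and Neely [6] bounded the delay needed to approach the minimum power, without restricting computation. Shah *et al.* [7] proved that polynomial computation, polynomial delay, and high throughput are incompatible under general interference. That is the closest result to ours, but it needs the delay requirement. Lotfinezhad *et al.* [8] studied the throughput lost under time-varying channels by a particular class of randomized schedulers. Cheung *et al.* [9] proved NP-hardness of an exact network selection problem, and Yan and Varma [10] proved hardness of throughput optimization for matching with abandonment. To our knowledge, no sharp steady-state computational limit was known for network selection.

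We also draw on approximation algorithms. Blumrosen and Dobzinski [11] related welfare in congestion games to combinatorial auctions, where contention resolution gives a factor $1-1/e$ from demand oracles [12]. A demand query for the macrocell, however, is an NP-hard facility location problem [13]. The curve $1-e^{-a}$ also occurs in maximizing a submodular function minus a linear cost [14]. Our lower bound uses Feige's covering construction [15], the label shifts of Khot *et al.* [16], and a hard-distribution argument in the spirit of Lipton and Young [17]. Using an approximate scheduler in a drift argument is standard [2], [21]. The main new steps are the encoding by a common throughput function (Lemma 2) and the relaxation and rounding that preserve the macrocell's value (Lemma 5).

Sections II and III give the model and the problem. Section IV establishes the limits, Section V presents the algorithm, and Section VI concludes. Proofs are in the Appendix.

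## II. System Model

We use the model of [1], with users $\mathcal L=\{1,\dots,L\}$, Wi-Fi networks $\mathcal N=\{1,\dots,N\}$, and one macrocell. The networks available at location $s$ form an arbitrary set $\mathcal N_s\subseteq\mathcal N$.

### A. Two-timescale operations

Frame $k$ consists of slots $kT,\dots,kT+T-1$, during which user $l$ stays at location $S_l(kT)$. At the start of the frame, the operator fixes a selection $\alpha_l(kT)\in\mathcal N_{S_l(kT)}\cup\{0\}$ for each user, where $0$ denotes the macrocell. Subchannels and power are allocated in every slot.

### B. Macrocell network model

Each of $M$ subchannels serves at most one macrocell user per slot. Power $p$ on subchannel $m$ gives user $l$ the rate
$$r_{lm}(p,t)=\frac BM\log_2\Big(1+\frac{pH_{lm}^2(t)}{N_0B/M}\Big).\tag{1}$$
The consumption $P^C(t)$ is $\kappa$ times the total transmit power. Under the *pooled budget* of [1], the total transmit power is at most $P^C_{\max}$. Under the *split budget*, each subchannel is limited to $P^C_{\max}/M$. Our lower bounds hold under both.

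### C. Wi-Fi network model

With $\rho$ users, network $n$ has throughput $R_n(\rho)$, gives each user the rate $g_n(\rho)=R_n(\rho)/\rho$, and consumes $P_n^W(\rho)$. We measure power above the idle level, so $P_n^W(0)=0$. While [1] allows arbitrary bounded functions, we assume throughout that
$$g_n\text{ is nonincreasing and }P_n^W\text{ is nondecreasing.}\tag{2}$$
We write $r_l^W(\boldsymbol\alpha)$ for the Wi-Fi rate of user $l$, which is zero if $\alpha_l=0$.

### D. Traffic and randomness

The *state* $\omega_k$ consists of the locations and channels of frame $k$. As in ENSRA, it is known at the start of the frame. States and arrivals are i.i.d. over frames, and the arrivals $A_l(t)$ have mean $\lambda_l$. The arrivals, the total rates $r_l(t)$, and the total power $P(t)$ are bounded by $A_{\max}$, $r_{\max}$, and $P_{\max}$.

## III. Problem Formulation

The queues start empty and obey $Q_l(t+1)=[Q_l(t)-r_l(t)]^++A_l(t)$. Define
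$$\overline P=\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\mathbb EP(\tau),\qquad \overline Q=\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\sum_l\mathbb EQ_l(\tau).$$
A policy *stabilizes* $\boldsymbol\lambda$ if $\overline Q<\infty$.

A *stationary rule* draws the decisions of frame $k$ from a distribution determined by $\omega_k$. Let $\Lambda$ be the set of vectors $\boldsymbol\mu\ge\mathbf 0$ that the mean rates of such rules can dominate up to an arbitrarily small error. Let $P^*(\boldsymbol\mu)$ be the least limiting mean power with which they do so. These are the usual capacity region and minimum power [2, Ch. 4].

**Definition 1.** A policy has *complexity* $s$ if $\boldsymbol\alpha(kT)=C_k(\omega_k)$ for every $k$, where $C_k$ is a random Boolean circuit with at most $s$ gates that is independent of $\omega_k$.

This definition charges only for processing the state of the frame being scheduled. The circuit may be chosen, with unlimited computation, from the true statistics and the states of all other frames, past and future. Subchannel and power allocation are unrestricted.

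For example, suppose that a program of polynomial size and running time plans each prediction window at its start, as the windows are organized in [1]. Fixing its random bits and all its inputs except $\omega_k$ gives a circuit $C_k$ of polynomial size. The program itself may be the result of arbitrary training on the past.

Our goal is to find the fraction of $\boldsymbol\mu$ that policies of polynomial complexity can be guaranteed to carry with power $aP^*(\boldsymbol\mu)$.

## IV. Limits of Network Selection With Prediction

We construct hard frames in Section IV-A, pass to the steady state in Section IV-B, and state the limits in Section IV-C.

### A. Hardness of a single frame

We start from a form of Feige's covering theorem [15]. We include a proof because we need it for every number of chosen sets.

**Lemma 1.** For every $\delta>0$ there are constants $K,b,d$ such that the following problem is NP-hard. The input consists of sets $C(x,i)\subseteq U$ of size $b$, indexed by $x\in X$ and $i\in\mathbb Z_K$. Here $|U|=b|X|$, and each element lies in at most $d$ sets. The task is to distinguish two cases.

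- *Yes:* There are labels $i_x$ for which the sets $C(x,i_x)$ partition $U$.
- *No:* For every $t\ge0$, any $t|X|$ of the sets cover at most $(1-e^{-t}+\delta)|U|$ elements.

A *layout* specifies $L\ge N$ and, for each user, the at most $d$ networks that cover it. We provide one location for each subset of $\mathcal N$ of size at most $d$. All layouts with the same $(L,N)$ are then location vectors of one system.

Given weights $\boldsymbol w$, let $\Phi(\boldsymbol\alpha)=\sum_lw_lr_l^W(\boldsymbol\alpha)$. Let $a(\boldsymbol\alpha)$ be the fraction of Wi-Fi networks that have a user, and put
$$\psi_\beta(a)=a^{1-\beta}(1-e^{-a})^\beta .$$
As a geometric mean of nonnegative increasing concave functions, $\psi_\beta$ is increasing and concave. The weighted AM–GM inequality gives
$$\psi_\beta(a)\le1-e^{-a}+(1-\beta),\qquad 0\le a\le1.\tag{3}$$

**Lemma 2.** Fix $\epsilon>0$ and a rational $\beta\in(0,1)$, and let $R_n(\rho)=\rho^\beta$. There are explicit positive vectors $\boldsymbol\mu,\boldsymbol w$, determined by $(L,N)$ and satisfying $\boldsymbol w\cdot\boldsymbol\mu=1$, for which it is NP-hard to distinguish the following layouts.

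- *Yes:* Some feasible selection has $\boldsymbol r^W(\boldsymbol\alpha)=\boldsymbol\mu$.
- *No:* Every feasible selection has $\Phi(\boldsymbol\alpha)\le\psi_\beta(a(\boldsymbol\alpha))+\epsilon$.

In both cases $\Phi\le2$, and each network covers a bounded number of users.

The construction uses classes of users with very different group sizes. A network can serve only one class well, because a large group dilutes the rate of a small one. Its load therefore acts as a choice of label.

### B. From a single frame to the steady state

**Lemma 3.** Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Consider an NP-hard distinction between Yes and No layouts. Let $F(L,N,\boldsymbol\alpha)$ be computable to any fixed accuracy in polynomial time. Suppose that $F\le2$ for feasible selections of Yes layouts, and $F\le0$ for those of No layouts.

Then, for all $D$ and $\delta\in(0,1)$, there are pairs $(L,N)$ with $L$ arbitrarily large and a distribution on their Yes layouts with the following property. If the locations are i.i.d. with this distribution and the channels are constant, every policy of complexity $L^D$ satisfies
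$$\mathbb EF(L,N,\boldsymbol\alpha(kT))\le\delta\quad\text{for all }k.$$

### C. Performance limits

In this subsection, $M,T\ge1$ and the exponent $D$ are arbitrary constants.

**Theorem 1.** Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, and fix $\epsilon>0$ and a rational $\beta\in(0,1)$. There are systems with arbitrarily many users, constant channels, $R_n(\rho)=\rho^\beta$, and $P_n^W(\rho)=\mathbb 1_{\{\rho>0\}}$, in which some $\boldsymbol\mu\in\Lambda$ has the following properties. Its minimum power is $P^*(\boldsymbol\mu)\le N$, and every policy of complexity $L^D$ that stabilizes $c\boldsymbol\mu$ satisfies
$$c\le\psi_\beta\big(\min\{1,\overline P/N\}\big)+\epsilon.\tag{4}$$

Thus $c\le(1-1/e)^\beta+\epsilon$, whatever the power. Taking $\beta\ge1-\epsilon$ and using (3), we also obtain
$$\overline P\le aP^*(\boldsymbol\mu)\quad\Longrightarrow\quad c\le1-e^{-\min\{a,1\}}+2\epsilon.\tag{5}$$

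The next theorem shows that a loss persists with small groups and standard throughput functions.

**Theorem 2.** Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Let all networks share functions $R$ and $P^W$ that satisfy (2) and $R(1)<R(2)<2R(1)$. There is $\gamma>0$, depending only on $R(1)$ and $R(2)$, for which each statement below holds in suitable arbitrarily large systems. In these systems, each network covers at most four users, and each user sees at most three networks.

(a) For some $\boldsymbol\mu\in\Lambda$, no policy of complexity $L^D$ stabilizes $(1-\gamma)\boldsymbol\mu$.

(b) For any prescribed $\Theta$, there is a vector $\boldsymbol\mu$ that the macrocell alone can stabilize, with $P^*(\boldsymbol\mu)\le NP^W(2)$. Yet every stabilizing policy of complexity $L^D$ has $\overline P\ge\Theta N$.

For example, take Bianchi's function with the parameters of [1, Table II], a minimum contention window of 32, and maximum backoff stage five. The per-user rates for $\rho=1,2,3,4$ are about $1.5$, $1.2$, $1.0$, and $0.8$ Mbps, so Theorem 2 applies.

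Both theorems need changing locations, since an optimal mixture of selections for a fixed state could simply be stored. For static users, the argument of [7] turns Lemma 2 into a bound on transient delay.

**Corollary 1.** Fix $\epsilon\in(0,1/e)$, and consider systems with static users and per-user rates at most one. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized algorithm has both of the following properties.

- Given the system, it schedules the first $k$ frames in time polynomial in $k$ and the system size.
- Whenever $\boldsymbol\lambda\in(1-1/e+\epsilon)\Lambda$, it keeps $\sup_t\sum_l\mathbb EQ_l(t)$ polynomial in the system size.

## V. Network Selection and Resource Allocation in Polynomial Time

Fix $V>0$ and $a\in(0,1]$, and let $c=1-e^{-a}$. We first treat the split budget, and write $\bar p_{m\tau}=P^C_{\max}/M$ for the power limit of subchannel $m$ in slot $\tau$.

### A. Linear programming relaxation

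Let $Q_l=Q_l(kT)$. For each subchannel and each slot of the frame, put
$$u_{lm\tau}=\frac1T\max_{0\le p\le\bar p_{m\tau}}\{Q_lr_{lm}(p,\tau)-V\kappa p\}\ge0 .$$
If $\mathcal L_0$ is the set of macrocell users, the best resource allocation has value
$$\sum_{m,\tau}\max_{l\in\mathcal L_0}u_{lm\tau}=\sum_{G\in\mathcal G}u_G\,\mathbb 1_{\{G\cap\mathcal L_0\ne\emptyset\}},\tag{6}$$
where an empty maximum is zero. To obtain the right side, sort the users by decreasing $u_{lm\tau}$ for each $(m,\tau)$. The sets $G$ are the nonempty prefixes, and the coefficients $u_G\ge0$ are the successive differences. Hence $|\mathcal G|\le LMT$.

For $1\le\rho\le L$, let $z_{n\rho}$ indicate that network $n$ has $\rho$ users, and let $z_{n\rho l}$ indicate that user $l$ is one of them. Set $z_{n\rho l}=0$ if $n$ does not cover $l$. Let $v_G$ indicate that $G$ meets $\mathcal L_0$. Write $y_{nl}=\sum_\rho z_{n\rho l}$ and $y_l=\sum_ny_{nl}$. We solve
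$$\max\ c\sum_Gu_Gv_G+\sum_{n,\rho}\Big(c\,g_n(\rho)\sum_lQ_lz_{n\rho l}-aVP_n^W(\rho)z_{n\rho}\Big)\tag{7}$$
over nonnegative real variables, subject to
$$\sum_\rho z_{n\rho}\le1,\quad z_{n\rho l}\le z_{n\rho},\quad\sum_lz_{n\rho l}=\rho z_{n\rho},\quad y_l\le1,\tag{8}$$
$$v_G\le\sum_{l\in G}(1-y_l),\tag{9}$$
$$v_G+\sum_{n,\rho}\Big[\sum_{l\in G}z_{n\rho l}-(|G|-1)z_{n\rho}\Big]^+\le1.\tag{10}$$
With one auxiliary variable per bracket, this is a linear program of polynomial size.

Every feasible selection satisfies these constraints. In particular, a bracket in (10) equals one exactly when network $n$ has load $\rho$ and serves all of $G$. This can happen for at most one pair $(n,\rho)$, and it forces $v_G=0$. In the rounding, (10) limits the chance that one network takes all the good users of a subchannel.

### B. LP-based network selection and resource allocation (LP-NSRA) algorithm

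Let $f(s)=(1-e^{-s})/s$, with $f(0)=1$. This function is decreasing.

We use Srinivasan's rounding [18]. Given $q_l\in[0,1]$ with integer sum $\rho$, it efficiently draws a set $\mathcal U$ of size $\rho$ such that $\Pr\{l\in\mathcal U\}=q_l$ and $\Pr\{G\subseteq\mathcal U\}\le\prod_{l\in G}q_l$ for every $G$.

**Algorithm 1: LP-NSRA, run at the start of each frame**

1. Solve (7)–(10).
2. Independently, each network $n$ picks load $\rho$ with probability $az_{n\rho}$, and draws $\mathcal U_n$ by Srinivasan's rounding with $q_l=z_{n\rho l}/z_{n\rho}$. With the remaining probability, $\mathcal U_n=\emptyset$.
3. Network $n$ offers the rate $g_n(\rho)$ to each $l\in\mathcal U_n$ independently with probability $f(ay_{nl})$.
4. Independently with probability $f(a)/f(ay_l)$, user $l$ takes its best offer, if it has one. All other users join the macrocell.
5. Allocate subchannels and power according to (6).

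### C. Performance analysis of LP-NSRA

The next two lemmas hold for every feasible solution of (8)–(10).

**Lemma 4.** The expected Wi-Fi power is at most $a\sum_{n,\rho}P_n^W(\rho)z_{n\rho}$. Each user satisfies $\mathbb Er_l^W\ge c\sum_{n,\rho}g_n(\rho)z_{n\rho l}$.

**Lemma 5.** Every $G\in\mathcal G$ satisfies $\Pr\{G\cap\mathcal L_0\ne\emptyset\}\ge cv_G$.

Thus Wi-Fi and the macrocell each keep the fraction $c$ of their value, and their losses do not multiply. Let $B_2=\frac12TL(A_{\max}^2+r_{\max}^2)$.

**Theorem 3.** Assume (2) and the split budget. If $\boldsymbol\mu+\eta\mathbf 1\in\Lambda$ for some $\eta>0$ and $\boldsymbol\lambda\le c\boldsymbol\mu$, then LP-NSRA achieves
$$\overline P\le aP^*(\boldsymbol\mu)+\frac{B_2}V,\qquad \overline Q\le\frac{B_2+aVP_{\max}}{c\eta}+\frac{T-1}2LA_{\max}.\tag{11}$$
It needs no statistics and no future frames, and its time per frame is polynomial in $L,N,M,T$.

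Under the pooled budget, for any $\delta\in(0,1)$, a variant achieves the same result with $(1-\delta)c$ in place of $c$. Its running time is larger by a factor of at most $(1+M/\delta)^{MT}$.

We state (11) for exact arithmetic. In finite precision, divide (7) by $V+\sum_lQ_l$ and compute coefficients and probabilities to $J$ bits. This changes the power bound and the margin $c\eta$ by amounts exponentially small in $J$. The resulting policy has polynomial complexity in the sense of Definition 1.

Theorems 1 and 3 therefore match for every $a\in(0,1]$. The interior condition does not affect this comparison, because $(1-\epsilon)\boldsymbol\mu$ is interior in Theorem 1 and also has minimum power at most $N$.

## VI. Conclusion

We found the worst-case power–throughput limit of polynomial-complexity network selection for monotone Wi-Fi models, assuming $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Power $aP^*(\boldsymbol\mu)$ buys the fraction $1-e^{-\min\{a,1\}}$ of $\boldsymbol\mu$. An algorithm that sees only the current frame reaches this limit, and longer delays or prediction windows cannot improve it.

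Several questions remain open. Our lower bounds do not cover planar coverage or the steady state with independently moving users. We do not know the exact constant for Bianchi's function, or whether (4) is tight for a fixed $\beta$. It would also be useful to remove the exponential dependence on $MT$ under the pooled budget.

## Appendix

### A. Proof of Lemma 1

We use the Label Cover theorem [15], [19]. For every $\gamma>0$, there are constants $K,J,d_1,d_2$ for which the following problem is NP-hard. The input is a bipartite graph on $X\cup Y$, regular of degree $d_1$ on $X$ and $d_2$ on $Y$, with a map $\pi_{xy}:\mathbb Z_K\to\{1,\dots,J\}$ on each edge. Labels $i_x,i_y$ satisfy the edge if $\pi_{xy}(i_x)=i_y$. One must decide whether some labeling satisfies all edges, or every labeling satisfies at most a fraction $\gamma$.

Fix an integer $h\ge2$. A *star* is a tuple $\sigma=(y,x_1,\dots,x_h)$, where the $x_p$ are neighbors of $y$ and may repeat. Define
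$$U=\{(\sigma,z):z\in\{1,\dots,h\}^J\},$$
$$C(x,i)=\{(\sigma,z):x_p=x\text{ and }z_{\pi_{xy}(i)}=p\text{ for some }p\}.$$
There are $d_1hd_2^{h-1}$ pairs $(\sigma,p)$ with $x_p=x$, and they contribute disjoint sets of size $h^{J-1}$. Hence $b=d_1d_2^{h-1}h^J$ and $|U|=|Y|d_2^hh^J=b|X|$. Each element lies in at most $d=hK$ sets.

**Part A: Yes case.** Under a satisfying labeling, $(\sigma,z)\in C(x_p,i_{x_p})$ for $p=z_{i_y}$. The chosen sets therefore cover $U$, and by counting they partition it.

**Part B: No case.** Let $I_x$ be the set of labels chosen at $x$, so that $\sum_x|I_x|=t|X|$. For a uniformly random star, $n_\sigma=\sum_p|I_{x_p}|$ has mean $ht$.

Say that $\sigma$ *collides* at $p\ne p'$ if $\pi_{x_py}(I_{x_p})$ and $\pi_{x_{p'}y}(I_{x_{p'}})$ intersect. If there is no collision, being uncovered forbids one value in each of at most $n_\sigma$ coordinates of $z$. At least a fraction $(1-1/h)^{n_\sigma}$ of the star's elements is then uncovered.

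Give each $x$ a uniform label from $I_x$, or any label if $I_x$ is empty. Let each $y$ copy the projected label of a random neighbor. For fixed $p\ne p'$, the expected fraction of satisfied edges equals the probability that the projected labels of $x_p$ and $x_{p'}$ agree. On a star that collides at $p,p'$ and has $n_\sigma\le h^2$, they agree with probability at least $h^{-4}$. A union bound shows that colliding stars with $n_\sigma\le h^2$ form a fraction at most $h^6\gamma$.

If $n_\sigma>h^2$, then $(1-1/h)^{n_\sigma}\le e^{-h}$. By Jensen's inequality, the uncovered fraction of $U$ is thus at least
$$(1-1/h)^{ht}-e^{-h}-h^6\gamma\ \ge\ e^{-t}-\frac1{h-1}-e^{-h}-h^6\gamma.$$
Here we used $(1-1/h)^{ht}\ge e^{-t}e^{-t/(h-1)}$ and $te^{-t}\le1$. Choosing $h$ large and then $\gamma$ small completes the proof. $\square$

### B. Proof of Lemma 2

Apply Lemma 1 with $\delta\le1$ such that $\delta^\beta+\delta\le\epsilon$. Choose an integer $\Gamma\ge2$ with $K\Gamma^{-\min\{\beta,1-\beta\}/2}\le\delta$.

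Create one network for each pair $(x,i)$, so that $N=K|X|$. For each $j\in\{0,\dots,K-1\}$ and $u\in U$, create $\Gamma^j$ users of *class* $j$. They are covered by the networks $(x,i)$ with $u\in C(x,i+j)$, where labels are added modulo $K$. Each network covers exactly $b_j=b\Gamma^j$ users of class $j$.

Number the users by class, and for class $j$ set
$$\mu_l=b_j^{\beta-1},\qquad w_l=b_j^{-\beta}/N .$$
Class $j$ has $|X|b_j$ users, so $\boldsymbol w\cdot\boldsymbol\mu=1$.

**Part A: Yes case.** Let network $(x,i_x-j)$ serve all the class-$j$ users that it covers. This gives each network one class and serves each user exactly once, at rate $\mu_l$.

**Part B: No case.** Consider a network with $\rho\ge1$ users, of which $\xi_jb_j$ belong to class $j$. Then $\xi_j\le\min\{1,\rho/b_j\}$. Its contribution to $N\Phi$ is $\sum_j\xi_j(b_j/\rho)^{1-\beta}$, and
$$\xi_j(b_j/\rho)^{1-\beta}\le\min\big\{\xi_j^\beta,\ (b_j/\rho)^{1-\beta},\ (\rho/b_j)^\beta\big\}.$$
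Define the network's *type* as an index $j^*$ minimizing $|\ln(b_j/\rho)|$. Every other index has $|\ln(b_j/\rho)|\ge\frac12\ln\Gamma$. The contribution is therefore at most $\xi^\beta+\delta$, where $\xi=\xi_{j^*}$. This also proves that $\Phi\le2$ in both cases.

Suppose that $t_j|X|$ networks have type $j$, so that $a=a(\boldsymbol\alpha)=K^{-1}\sum_jt_j$. By Lemma 1, these networks cover at most $|X|b_j(1-e^{-t_j}+\delta)$ users of class $j$. Each user joins at most one network. Summing over the nonempty networks and using concavity gives
$$\sum_n\xi^{(n)}\le|X|\sum_j(1-e^{-t_j}+\delta)\le N(1-e^{-a}+\delta).$$
There are $aN$ nonempty networks, so Hölder's inequality yields
$$\Phi\le a^{1-\beta}(1-e^{-a}+\delta)^\beta+\delta\le\psi_\beta(a)+\epsilon.\qquad\square$$

### C. Proof of Lemma 3

Let $\hat F$ be a polynomial-time estimate of $F$ with error at most $\delta/4$. Say that a circuit *succeeds* on a layout if it outputs a feasible selection with $\hat F>\delta/4$. Success can be checked in polynomial time and is impossible on No layouts. A feasible output that does not succeed has $F\le\delta/2$.

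We claim that infinitely many pairs $(L,N)$ have a nonempty set $\mathcal Y$ of Yes layouts on which every circuit of size $L^D$ has success rate below $\delta/4$.

Suppose otherwise. For all but finitely many pairs, every nonempty set of Yes layouts then has a circuit that succeeds on at least a fraction $\delta/4$ of it. Start with all Yes layouts, choose such a circuit, delete its successes, and repeat. There are at most $2^{LN}$ layouts, so $O(LN/\delta)$ circuits exhaust them. Running these circuits and checking their outputs distinguishes Yes from No in polynomial size. The finitely many exceptional pairs can be tabulated. This gives $\mathsf{NP}\subseteq\mathsf{P/poly}$, a contradiction.

Now draw the locations uniformly from $\mathcal Y$. Conditioning on $C_k$ does not change their distribution in frame $k$. Hence $\mathbb EF\le\delta/2+2\cdot\delta/4=\delta$. $\square$

### D. Proofs of Theorem 1 and Corollary 1

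**Part A: The macrocell.** Let $\boldsymbol w$ be positive with $\boldsymbol w\cdot\boldsymbol\mu=1$. For a parameter $\zeta>0$, choose the constant channels
$$H_{lm}^2=\frac{\kappa N_0\ln2}{\zeta w_l}.\tag{12}$$
By (1) and $\ln(1+s)\le s$, the $\boldsymbol w$-weighted macrocell rate is at most $P^C(t)/\zeta$. Write $\Phi(\tau)$ for the value of $\Phi$ in slot $\tau$. The queue dynamics give
$$\boldsymbol w\cdot\boldsymbol Q(t)\ge\sum_{\tau<t}\big(\boldsymbol w\cdot\boldsymbol A(\tau)-\Phi(\tau)-P^C(\tau)/\zeta\big).\tag{13}$$
If $c\boldsymbol\mu$ is stabilized, the mean of the left side is bounded along some sequence $t\to\infty$. Therefore
$$c\le\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\mathbb E\big[\Phi(\tau)+P^C(\tau)/\zeta\big].\tag{14}$$

**Part B: Theorem 1.** Use Lemma 2 with accuracy $\epsilon/3$. Apply Lemma 3 with $F=\Phi-\psi_\beta(a(\boldsymbol\alpha))-\epsilon/3$ and $\delta=\epsilon/3$. Every realized layout is a Yes layout, so Wi-Fi alone can deliver $\boldsymbol\mu$ in every frame. Thus $\boldsymbol\mu\in\Lambda$ and $P^*(\boldsymbol\mu)\le N$.

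Choose $\zeta\ge3\kappa P^C_{\max}/\epsilon$. For a policy of complexity $L^D$, each summand in (14) is at most $\mathbb E\psi_\beta(a(\boldsymbol\alpha))+\epsilon$. Also $a(\boldsymbol\alpha)\le\min\{1,P(\tau)/N\}$. Since $\psi_\beta$ is continuous, increasing, and concave, (4) follows.

**Part C: Corollary 1.** By (3), we can choose the parameters of Lemma 2 so that No layouts have $\Phi\le1-1/e+\epsilon/4$. Choose $\zeta$ so large that $P^C/\zeta\le\epsilon/4$ and all macrocell rates are at most one. Run the supposed algorithm on a fixed layout with constant arrivals $(1-1/e+\epsilon)\boldsymbol\mu$.

For a Yes layout and a sufficiently large polynomial $t$, Markov's inequality gives $\boldsymbol w\cdot\boldsymbol Q(t)\le\epsilon t/4$ with probability at least $1/2$. By (13), the algorithm has then produced a feasible selection with $\Phi\ge1-1/e+\epsilon/2$. Such a selection certifies that the layout is not a No layout. Hence $\mathsf{NP}=\mathsf{RP}$. $\square$

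### E. Proof of Theorem 2

We use Petrank's theorem on three-dimensional matching [20]. The input is a set of triples in $X\times Y\times Z$, where $|X|=|Y|=|Z|=\nu$ and each element occurs at most three times. For an absolute constant $\gamma_0>0$, it is NP-hard to distinguish instances with $\nu$ disjoint triples from those with at most $(1-\gamma_0)\nu$. We may assume that every element occurs, since otherwise the answer is immediate.

**Part A: A single frame.** Create one network per triple, so that $N\le3\nu$. Create one *light* user for each element of $Y\cup Z$, and $\deg(x)-1$ *heavy* users for each $x\in X$. A user is covered by the triples containing its element. There are $N-\nu$ heavy users, so $L=N+\nu$. Each network covers at most four users, and each user sees at most three networks.

Write $g_1=R(1)$ and $g_2=R(2)/2$, so that $g_2<g_1<2g_2$. Set $\mu_l=g_1$ for heavy users and $\mu_l=g_2$ for light users. Given a perfect matching, let its networks serve their two light users, and let every other network serve one heavy user. This delivers $\boldsymbol\mu$ with power at most $NP^W(2)$.

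Now take any selection in a No instance. Let $q_x$ count the heavy users of $x$ who are on the macrocell or share a network, and let $q=\sum_xq_x$. The total Wi-Fi rate of heavy users is at most
$$(N-\nu)g_1-q(g_1-g_2).\tag{15}$$
Exactly $1+q_x$ networks containing $x$ do not serve a lone heavy user, which makes $\nu+q$ in total. Suppose that $n_2$ of them serve both of their light users. These triples are disjoint in $Y$ and $Z$, and deleting at most $q$ of them leaves a matching. Thus $n_2\le(1-\gamma_0)\nu+q$. The total Wi-Fi rate of light users is at most
$$g_1(\nu+q)+(2g_2-g_1)n_2\le2g_2\nu+2g_2q-\gamma_0(2g_2-g_1)\nu.\tag{16}$$
Give heavy users weight $2g_2$ and light users weight $g_1-g_2$. The terms in $q$ then cancel between (15) and (16). The weighted sum of $\boldsymbol\mu$ is at most $6g_1g_2\nu$. After normalizing to $\boldsymbol w\cdot\boldsymbol\mu=1$, we obtain
$$\Phi\le1-\gamma_1,\qquad \gamma_1=\frac{\gamma_0(2g_2-g_1)(g_1-g_2)}{6g_1g_2}\in(0,1).$$

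**Part B: The steady state.** List the light users first, so that $(L,N)$ determines $\boldsymbol\mu$ and $\boldsymbol w$. Since $\Phi\le g_1/g_2<2$, Lemma 3 applies to $F=\Phi-1+\gamma_1$ with $\delta=\gamma_1/4$. Every policy of complexity $L^D$ then has $\mathbb E\Phi\le1-3\gamma_1/4$ in each frame. Use the channels (12).

For (a), choose $\zeta\ge4\kappa P^C_{\max}/\gamma_1$. Then (14) gives $c\le1-\gamma_1/2$, so we may take $\gamma=\gamma_1/3$.

For (b), take $\Theta>0$, $\zeta=2\Theta N/\gamma_1$, and $P^C_{\max}=2\zeta/\kappa$. With $c=1$, (14) gives $\overline P\ge3\gamma_1\zeta/4\ge\Theta N$. To see that the macrocell alone suffices, give user $l$ all subchannels, each at power $P^C_{\max}/M$, with probability $w_l\mu_l$ in each slot. Its mean rate tends to $2\mu_l$ as $B\to\infty$, so a large finite $B$ stabilizes $\boldsymbol\mu$. $\square$

### F. Proof of Lemma 4

A network's final load is at most the load that it picked. By (2), this proves the power bound and shows that every accepted offer is honored.

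Fix a user $l$ and a threshold $s>0$. Choose $\xi_n\in[0,1]$ with $\xi_ny_{nl}=\sum_{\rho:g_n(\rho)\ge s}z_{n\rho l}$. The networks act independently, and network $n$ offers at least $s$ with probability $\xi_n(1-e^{-ay_{nl}})$. We claim that
$$1-\prod_n\big(1-\xi_n(1-e^{-ay_{nl}})\big)\ge af(ay_l)\sum_n\xi_ny_{nl}.$$
Both sides are affine in each $\xi_n$, so it suffices to check $\xi_n\in\{0,1\}$. In that case, with $y=\sum_n\xi_ny_{nl}\le y_l$, the left side is $ayf(ay)\ge ayf(ay_l)$.

Multiply by the acceptance probability $f(a)/f(ay_l)$, use $af(a)=c$, and integrate over $s$. $\square$

### G. Proof of Lemma 5

Write $v=v_G\in[0,1]$. If $G=\{l\}$, the user joins Wi-Fi with probability $cy_l\le c(1-v)\le1-cv$. Assume now that $|G|\ge2$, and let $\mathcal E$ be the event that every member of $G$ receives an offer.

**Part A: Comparison with a Poisson family.** Let $\mathcal O_n$ be the set of users who receive an offer from $n$. Let $\mathcal O'_n$ be the union of a Poisson(1) number of independent copies of $\mathcal U_n$, independently over $n$.

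For a nonempty set $G'$ and any $l\in G'$, we have $p:=\Pr\{G'\subseteq\mathcal U_n\}\le ay_{nl}$. Hence
$$\Pr\{G'\subseteq\mathcal O_n\}\le pf(ay_{nl})\le pf(p)=1-e^{-p}\le\Pr\{G'\subseteq\mathcal O'_n\}.$$
Condition on the sets of the other networks, and take $G'$ to be the part of $G$ that they miss. Replacing $\mathcal O_n$ by $\mathcal O_n'$ cannot reduce the probability of covering $G$. Replacing the networks one at a time gives $\Pr\{\mathcal E\}\le\Pr\{G\subseteq\bigcup_n\mathcal O'_n\}$.

**Part B: Copies that contain all of $G$.** Call such copies *full*, and the others *partial*. Denote the mean number of full copies by $a\theta$. Srinivasan's rounding gives
$$\theta\le\sum_{n,\rho:\,z_{n\rho}>0}z_{n\rho}\prod_{l\in G}\frac{z_{n\rho l}}{z_{n\rho}}.$$
Let $h=|G|$. Numbers $q_l\in[0,1]$, $l\in G$, with mean $\bar q$ satisfy
$$\prod_{l\in G}q_l\le\bar q^{\,h}\le\tfrac12[h\bar q-(h-1)]^++\tfrac12\bar q.$$
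By convexity, the second inequality needs checking only at $\bar q=0$, $1-1/h$, and $1$. At the middle point it is $(1-1/h)^{h-1}\le1/2$, which follows from Bernoulli's inequality. Applying (10) and $y_l\le1$, we obtain
$$\theta\le\tfrac12(1-v)+\tfrac12=1-v/2.\tag{17}$$

**Part C: Partial copies.** The partial copies form a Poisson process independent of the full ones. They cover any given member of $G$ with probability at most $p_0=1-e^{-a(1-\theta)}$.

Give the copies independent uniform time marks, and fix $l_1\in G$. The first partial copy containing $l_1$, if there is one, misses some $l_2\in G$. Conditional on this copy and its mark, the remaining partial copies form a Poisson process whose intensity is no larger than before. They cover $l_2$ with probability at most $p_0$. Hence the partial copies cover $G$ with probability at most $p_0^2$. By (17),
$$\Pr\{\mathcal E\}\le1-e^{-a\theta}+e^{-a\theta}p_0^2=1-2e^{-a}+e^{-2a+a\theta}\le1-2e^{-a}+e^{-a-av/2}.$$

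**Part D: Acceptance.** The function $f(s)=\int_0^1e^{-su}du$ is log-convex. On $[0,1]$, therefore,
$$(\ln f)'(s)\le(\ln f)'(1)=\frac1{e-1}-1<-0.4.$$
User $l$ thus accepts with probability at most $e^{-0.4a(1-y_l)}$. By independence and (9),
$$\Pr\{G\cap\mathcal L_0=\emptyset\}\le\chi(v):=e^{-0.4av}\big(1-2e^{-a}+e^{-a-av/2}\big).$$
It remains to show that $\chi(v)\le1-cv$.

If $a\le\ln2$, then $\chi(v)\le c\le1-c\le1-cv$.

If $a>\ln2$, then $\chi$ is a positive combination of exponentials and is convex, so it suffices to check the endpoints. We have $\chi(0)=c\le1$ and
$$e^a\chi(1)=e^{0.6a}-2e^{-0.4a}+e^{-0.9a}.$$
The derivative of the right side in $a$ is $0.6e^{0.6a}+0.8e^{-0.4a}-0.9e^{-0.9a}>0$, and its value at $a=1$ is below $0.89$. Hence $\chi(1)\le e^{-a}=1-c$. $\square$

### H. Proof of Theorem 3

**Part A: Split budget.** Let $\boldsymbol r$ and $P$ be the algorithm's rates and power, averaged over frame $k$. Let $\boldsymbol r'$ and $P'$ be those of any feasible decision for the same state.

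By (6) and Lemmas 4 and 5, the expectation of $\boldsymbol Q\cdot\boldsymbol r-VP$ is at least the optimum of (7). The comparison decision gives a feasible point of (8)–(10). Since $c\le a$, that point has value at least $c\,\boldsymbol Q\cdot\boldsymbol r'-aVP'$. Thus
$$\mathbb E[\boldsymbol Q\cdot\boldsymbol r-VP\mid\boldsymbol Q,\omega_k]\ge c\,\boldsymbol Q\cdot\boldsymbol r'-aVP'.\tag{18}$$

Let $\Delta_T$ be the conditional expected change of $\frac12\sum_lQ_l^2$ over the frame. By [1, Lemma 2], every policy satisfies $\Delta_T/T\le B_2+\mathbb E[\boldsymbol Q\cdot(\boldsymbol\lambda-\boldsymbol r)\mid\boldsymbol Q]$.

Average (18) over stationary rules for $\boldsymbol\mu+s\mathbf 1$, where $s\in\{0,\eta\}$. Since $\omega_k$ is independent of $\boldsymbol Q$ and $\boldsymbol\lambda\le c\boldsymbol\mu$,
$$\Delta_T/T+V\,\mathbb E[P\mid\boldsymbol Q]\le B_2+aVP^*(\boldsymbol\mu+s\mathbf 1)-cs\sum_lQ_l .$$
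Take expectations and telescope over the frames. The choice $s=0$ gives the power bound. The choice $s=\eta$ bounds the average backlog at frame boundaries by $(B_2+aVP_{\max})/(c\eta)$. Arrivals within a frame add at most $(T-1)LA_{\max}/2$ on average, which proves (11).

**Part B: Pooled budget.** Consider all limits $(\bar p_{m\tau})$ that are multiples of $\delta P^C_{\max}/M$ and sum to at most $P^C_{\max}$ in each slot. There are at most $(1+M/\delta)^{MT}$ choices. Solve (7) for each, and round the solution with the largest value.

Given any comparison decision, scale its transmit powers by $1-\delta$. Rounding the scaled powers up to the grid gives admissible limits, because rounding adds at most $\delta P^C_{\max}$ per slot. By concavity of (1), the scaled decision has rates at least $(1-\delta)\boldsymbol r'$, and its power is at most $P'$. So (18) holds with $(1-\delta)c$ in place of $c$, and the rest of Part A applies. $\square$
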